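# Rounding hypercube estimators: Shrinkage gain, submodel fits, and the condition number

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear model; Condition number; Oracle risk; Submodel fits; Determinantal sampling; Model averaging

**Abstract.** The hypercube estimators of Beran (2014) interpolate among the submodel least squares fits associated with a set of orthogonal projections. How much quadratic risk can the interpolation save? Take a full-rank linear model with uncorrelated homoscedastic errors, in which $X'X$ has condition number at most $\kappa$. The supremum of the ratio of the least submodel risk to the least hypercube risk is exactly $(1+\sqrt\kappa)^2/2$. It is exactly $1+\sqrt\kappa$ for projections of rank one, and of order $\min\{\kappa,q+q^{1/4}\sqrt\kappa\}$ for projections of rank at most $q$. In the rank-one case, every hypercube estimator is matched within the factor $(1+\kappa^{1/4})^2$ by a single submodel, for all parameter values at once. Arbitrary averages of submodel fits obey no such bound: with $p$ rank-one projections and any fixed $\kappa>1$, their largest gain is of order $p/\log p$. In all these comparisons the penalties, submodels, and weights do not depend on the observations.

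## 1. Introduction

Suppose that the observations satisfy
$$y=\eta+e,\qquad \eta=X\beta, \tag{1.1}$$
where $X$ is a known $n\times p$ matrix of rank $p$. The error vector has mean zero and covariance $\sigma^2I_n$, with $\sigma>0$. Write $N=X'X$, and let $\kappa(N)$ be the ratio of its largest to its smallest eigenvalue. For a complete array of means, $\kappa(N)$ is the largest cell count divided by the smallest.

Fix mutually orthogonal projections $P_1,\dots,P_s$, of ranks $q_1,\dots,q_s\ge1$, that sum to $I_p$. To each $d\in[0,1]^s$, Beran (2014) attaches the *hypercube estimator* $A(d)y$, where
$$A(d)=XV(VNV+I_p-V^2)^{-1}VX',\qquad V=\sum_{k=1}^s d_kP_k. \tag{1.2}$$
Interior points give penalized least squares fits with one ridge penalty per projection. The vertex whose nonzero coordinates form the set $S$ gives the *submodel fit* $\Pi_Sy$, where $\Pi_S$ projects orthogonally onto the range of $X\sum_{k\in S}P_k$.

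For symmetric $A$, the estimator $Ay$ has risk
$$R(A)=\mathrm E|Ay-\eta|^2=|(I-A)\eta|^2+\sigma^2\operatorname{tr}(A^2). \tag{1.3}$$
Let $R_{\rm H}=\min_dR(A(d))$ and $R_{\rm SUB}=\min_SR(\Pi_S)$. For $\eta\neq0$, call $R_{\rm SUB}/R_{\rm H}$ the *gain*.

In Beran's analysis of the rat litter data, the estimated risk falls from 28.4 at the best vertex to 16.1 at the best point of the cube. How large can such a gain be? Let $\Gamma(\kappa,q)$ be its supremum over all $n$, $p$, $\eta\ne0$, and $\sigma$, all designs with $\kappa(N)\le\kappa$, and all systems of projections with ranks at most $q$. The condition number, which enters Beran's paper as a measure of numerical stability, turns out to settle this statistical question too. The findings are these.

- *Projections of rank one.* Section 3.1 proves that
$$\Gamma(\kappa,1)=1+\sqrt\kappa. \tag{1.4}$$
In particular, the best subset of the columns of $X$ has risk within the factor $1+\sqrt\kappa$ of the best ridge fit with a separate penalty on every coefficient.

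- *Projections of arbitrary rank.* Section 3.2 proves that
$$\Gamma(\kappa,\infty)=\tfrac12(1+\sqrt\kappa)^2. \tag{1.5}$$
For rational $\kappa$, two-way layouts with the usual ANOVA projections already approach this value.

- *One submodel for all parameter values.* Given $d$, Section 4 finds one $S$ such that $R(\Pi_S)\le(1+\sqrt\kappa)^2R(A(d))$ for every $\eta$ and $\sigma$. This constant is optimal. For projections of rank one it improves to $(1+\kappa^{1/4})^2$, which is optimal at $\kappa=1$ and asymptotically as $\kappa\to\infty$.

- *Projections of intermediate rank.* Section 5 determines $\Gamma(\kappa,q)$ up to absolute constants. It also finds the exact leading constant when $\kappa\to\infty$ and $q=o(\kappa^{2/3})$.

- *Arbitrary averages of submodel fits.* For projections of rank one, hypercube estimators are weighted averages of submodel fits. Section 6 allows arbitrary weights. The largest gain is then 2 at $\kappa=1$, but of order $p/\log p$ for every fixed $\kappa>1$.

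- *Relation to earlier work.* At $\kappa=1$, both (1.4) and (1.5) reduce to the classical factor 2 between ideal projection and ideal linear shrinkage; see Donoho et al. (1990). Dhillon et al. (2013) matched ridge regression within the factor 4 by least squares on principal components. Kim et al. (2026) compare principal component regression with general monotone spectral filters. Those comparisons take the submodels from an eigenbasis, whereas here the submodels are prescribed and need not be orthogonal. Paul and Drineas (2015) and McCurdy (2018) select original columns but keep the ridge penalty. The gain of averaging over selection is studied for nested models by Peng and Yang (2022) and G. Cui and Yang (2026), and for non-nested models by B. Cui and Yang (2026). The sharp dependence on $\kappa$ obtained here appears to be new. Sources of the tools are given where the tools are used.

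## 2. Rounding a hypercube estimator to a submodel fit

### 2.1. Canonical form

Rotate the coefficients so that each $P_k$ is a coordinate projection. Replacing $X$ by $N^{1/2}$ changes no risk (Beran, 2014, Section 4.1), so $X$ is henceforth square. For $d\in(0,1)^s$, put
$$t_k=\frac{d_k^2}{1-d_k^2},\qquad T=\sum_kt_kP_k,\qquad K=XTX',\qquad f(x)=\frac x{1+x}.$$
Then $A(d)=X(N+T^{-1})^{-1}X'=f(K)$, and
$$R(A(d))=|z|^2+\sigma^2v,\qquad z=(I+K)^{-1}\eta,\qquad v=\operatorname{tr}f^2(K). \tag{2.1}$$
Multiplying $X$ by a constant only rescales $T$. In proving upper bounds it is therefore assumed that
$$I\preceq N\preceq\kappa I, \tag{2.2}$$
where $\preceq$ is the positive semidefinite ordering.

Say that a random set $S$ *rounds $d$ with factor* $c$ if
$$\mathrm E(I-\Pi_S)\preceq c\,(I-A(d))^2,\qquad \mathrm E\operatorname{tr}\Pi_S\le c\operatorname{tr}A^2(d). \tag{2.3}$$
By (1.3), this implies $\mathrm E\,R(\Pi_S)\le c\,R(A(d))$ for every $\eta$ and $\sigma$.

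The map $d\mapsto A(d)$ is continuous on the closed cube, and there are finitely many submodels. Hence it suffices to treat interior $d$. A boundary point is the limit of the points with coordinates $\epsilon+(1-2\epsilon)d_k$, which are ordered as those of $d$.

Two scalar inequalities recur. For $x\ge0$ and $a,b>0$,
$$(1+x)^2\le(1+1/a)(1+ax^2), \tag{2.4}$$
$$\frac1{1+a}+\frac1{1+b}\ge\frac2{1+\sqrt{ab}}\quad\text{if }ab\ge1. \tag{2.5}$$
The first is the Cauchy–Schwarz inequality. The left side of the second equals $1-(ab-1)/(1+ab+a+b)$, and $a+b\ge2\sqrt{ab}$.

**Lemma 1.** *Under (2.2):*

(a) $K^2\preceq\kappa XT^2X'$;

(b) $\sum_kq_kf^2(t_k)\le v$;

(c) $\operatorname{tr}f(aTNT)\le(1+a)v$ *for every* $a>0$.

**Proof.** The matrix $K^2=XTNTX'$ lies between $XT^2X'$ and $\kappa XT^2X'$, which gives (a). Because $XT^2X'$ and $TNT$ have the same eigenvalues, Weyl's monotonicity theorem gives $\operatorname{tr}f(aTNT)\le\operatorname{tr}f(aK^2)$. By (2.4), $f(ax^2)\le(1+a)f^2(x)$, and (c) follows. Finally, $K$ has the same eigenvalues as $T^{1/2}NT^{1/2}\succeq T$, which gives (b). □

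### 2.2. Two ways to draw a submodel

The first lemma is known. Its averaging formula goes back to Leamer and Chamberlain (1976). Dereziński et al. (2020) use it for determinantal sampling of columns.

**Lemma 2.** *Let $Z$ have full column rank. Draw a set $S$ of its columns with probability $\det(Z_S'Z_S)/\det(I+Z'Z)$, and let $\Pi$ project onto their span. Then*
$$\mathrm E(I-\Pi)=(I+ZZ')^{-1},\qquad \mathrm P(i\in S)=[f(Z'Z)]_{ii}.$$

**Proof.** The principal minors of $Z'Z$ sum to $\det(I+Z'Z)=\det(I+ZZ')$. For any vector $w$, the Gram determinant of $(Z_S,w)$ is $\det(Z_S'Z_S)\,w'(I-\Pi)w$. Summing over $S$ gives
$$\det(I+ZZ'+ww')-\det(I+ZZ')=\det(I+ZZ')\,w'(I+ZZ')^{-1}w.$$
This proves the first formula. Summing the minors that omit $i$ gives $\mathrm P(i\notin S)=[(I+Z'Z)^{-1}]_{ii}$. □

The second lemma adapts Maurey's sampling argument (Pisier, 1981). It requires no independence.

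**Lemma 3.** *Assume (2.2). Let $S$ be any random set with $\mathrm P(k\in S)=\pi_k<1$, and let $O=\sum_k\pi_k(1-\pi_k)^{-1}P_k$. Then*
$$\mathrm E(I-\Pi_S)\preceq(I+\kappa^{-1}XOX')^{-1}.$$

**Proof.** Given $\eta$, put $w=(I+\kappa^{-1}XOX')^{-1}\eta$ and $u=X'w$. The random vector
$$\gamma=\kappa^{-1}\sum_{k\in S}(1-\pi_k)^{-1}P_ku$$
has mean $\kappa^{-1}Ou$, so $\mathrm E(\eta-X\gamma)=w$. Orthogonality of the $P_k$ gives $\mathrm E|\gamma-\mathrm E\gamma|^2=\kappa^{-2}u'Ou$. Since $X\gamma$ lies in the range of $\Pi_S$,
$$\mathrm E|(I-\Pi_S)\eta|^2\le\mathrm E|\eta-X\gamma|^2\le|w|^2+\kappa^{-1}u'Ou=\eta'w.\qquad\square$$

## 3. The exact gain over the best submodel

### 3.1. Projections of rank one

Taking $Z=XT^{1/2}$ in Lemma 2 gives $\mathrm E\,\Pi_S=A(d)$. This natural rounding is too costly, because its expected dimension $\operatorname{tr}A(d)$ can far exceed $\operatorname{tr}A^2(d)$. The remedy is to square the weights $t_k$.

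**Theorem 1.** *If every $q_k=1$ and $\kappa(N)\le\kappa$, then every $d\in[0,1]^s$ can be rounded with factor $1+\sqrt\kappa$. Moreover, $\Gamma(\kappa,1)=1+\sqrt\kappa$.*

**Proof.** Draw $S$ as in Lemma 2 with $Z=\kappa^{1/4}XT$. By (2.4) and Lemma 1(a),
$$(I+K)^2\preceq(1+\sqrt\kappa)(I+\kappa^{-1/2}K^2)\preceq(1+\sqrt\kappa)(I+ZZ').$$
Inversion gives the first half of (2.3). By Lemma 1(c),
$$\mathrm E\operatorname{tr}\Pi_S=\operatorname{tr}f(\sqrt\kappa\,TNT)\le(1+\sqrt\kappa)v,$$
which is the second half. The matching lower bound comes from Example 1. □

**Example 1.** The design below is a variant of the equicorrelated design used for lower bounds in column selection (Boutsidis et al., 2014). It is stated for general rank because Section 5 needs it again.

Take $s$ projections of rank $q$, and mark one coordinate in each. Let $w$ be the unit vector with entries $s^{-1/2}$ at the marked coordinates and zero elsewhere. For $1\le\lambda\le\kappa$, let $N$ equal $\lambda I+(\kappa-\lambda)ww'$ on the marked coordinates and the identity on the rest, with no cross terms. Take $\sigma=1$ and $\beta$ proportional to $w$, with $|\eta|^2=sq$.

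Suppose that $|S|=\phi s$. The restriction of $w$ to $S$ has squared length $\phi$. It is an eigenvector of the corresponding submatrix of $N$, with eigenvalue $\lambda(1-\phi)+\kappa\phi$. Hence
$$R(\Pi_S)=sq\left[\frac{\lambda(1-\phi)}{\lambda(1-\phi)+\kappa\phi}+\phi\right]\ge\frac{2sq}{1+\sqrt{\kappa/\lambda}}.$$
The inequality is (2.5) with $b=(1-\phi)/\phi$ and $ab=\kappa/\lambda$; it is immediate when $\phi$ is 0 or 1.

The hypercube estimator with $T=tI$ has squared bias $sq(1+\kappa t)^{-2}$ and variance at most $1+sf^2(\lambda t)+s(q-1)f^2(t)$. Letting $s\to\infty$ shows that, for every $t>0$,
$$\Gamma(\kappa,q)\ge\frac{2q\,(1+\sqrt{\kappa/\lambda})^{-1}}{q(1+\kappa t)^{-2}+f^2(\lambda t)+(q-1)f^2(t)}. \tag{3.1}$$
For $q=\lambda=1$ and $t=\kappa^{-1/2}$, the right side equals $1+\sqrt\kappa$.

### 3.2. Projections of arbitrary rank

**Theorem 2.** *If $\kappa(N)\le\kappa$, then every $d\in[0,1]^s$ can be rounded with factor $\frac12(1+\sqrt\kappa)^2$, using only the at most $s+1$ sets $\{k:d_k>\theta\}$, $\theta\in\mathbb R$. Moreover, $\Gamma(\kappa,\infty)=\frac12(1+\sqrt\kappa)^2$.*

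**Proof.** Write $c=\frac12(1+\sqrt\kappa)^2$ and
$$\pi_k=\max\{0,\,1-c(1+\kappa t_k)^{-2}\}.$$
Let $S$ consist of those $k$ for which $\pi_k$ exceeds a single uniform random variable on $[0,1]$. Because $\pi_k$ is a nondecreasing function of $d_k$, the set $S$ has the stated form.

In the notation of Lemma 3, $(I+\kappa T)^2\preceq c(I+O)$. Lemma 1(a) and the bound $XX'\preceq\kappa I$ yield
$$\begin{aligned}(I+K)^2&\preceq I+\kappa^{-1}X[(I+\kappa T)^2-I]X'\\&\preceq I+\kappa^{-1}X[(c-1)I+cO]X'\preceq c\,(I+\kappa^{-1}XOX').\end{aligned}$$
Inversion and Lemma 3 give the first half of (2.3).

Next, (2.5) with $a=\kappa t$ and $b=1/t$ gives
$$(1+\kappa t)^{-2}+f^2(t)\ge\frac12\left[\frac1{1+\kappa t}+\frac t{1+t}\right]^2\ge\frac1c.$$
Thus $\pi_k\le cf^2(t_k)$. By Lemma 1(b), $\mathrm E\operatorname{tr}\Pi_S=\sum_kq_k\pi_k\le cv$. The matching lower bound comes from Example 2. □

**Example 2.** Let $s=1$, $p=q$, $\sigma=1$, and $N=\operatorname{diag}(\kappa,1,\dots,1)$. Let $\beta$ lie along the first axis, with $|\eta|^2=q$. Both submodels have risk $q$. At $t=\kappa^{-1/2}$, the hypercube risk is at most $1+2q(1+\sqrt\kappa)^{-2}$. Hence
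$$\frac1{\Gamma(\kappa,q)}\le\frac1q+\frac2{(1+\sqrt\kappa)^2}. \tag{3.2}$$
Letting $q\to\infty$ completes the proof of Theorem 2.

The same limit occurs in ordinary ANOVA. Take an $m\times m$ layout with $n_1$ observations in each cell of one $2\times2$ subtable and $n_0\le n_1$ in every other cell, so that $\kappa=n_1/n_0$. Use the four projections for the overall mean, the two main effects, and the interactions. Let $\beta$ be the interaction contrast on the subtable, scaled so that $|\eta|^2=(m-1)^2\sigma^2$.

Since $N\beta=n_1\beta$, a submodel without interactions has squared bias $|\eta|^2$. A submodel with them has variance at least $(m-1)^2\sigma^2$. The choice $T=(n_0n_1)^{-1/2}I$ has risk at most $\sigma^2[4+2m^2(1+\sqrt\kappa)^{-2}]$. The gain therefore tends to $\frac12(1+\sqrt\kappa)^2$ as $m\to\infty$.

**Remarks.** Replacing $X$ by $X\sum_k\delta_kP_k$, with every $\delta_k>0$, changes neither family of estimators. In Theorems 1–3, $\kappa$ may therefore be computed after the most favorable such rescaling.

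Theorem 4 of Beran (2014) states that minimizing estimated risk over a closed subset of the cube attains the least risk on that subset, up to $o(p)$. Its hypotheses include fixed $s$, bounded $|\eta|^2/p$, independent identically distributed errors with four moments, and a uniformly $L_1$-consistent variance estimator. Under those hypotheses and with $\kappa$ fixed, Theorem 2 also bounds the risk of the adaptive submodel fit by $\frac12(1+\sqrt\kappa)^2$ times that of the adaptive hypercube fit, plus $o(p)$.

## 4. One submodel serves for all parameter values

The roundings in Section 3 are random, and their best realization depends on $\eta$ and $\sigma$. Removing this dependence costs at most a further factor 2.

The tool for rank one is a form of restricted invertibility. Its proof uses the interlacing method of Marcus et al. (2022) and Ravichandran (2020), together with the barrier of Batson et al. (2012). The link between column selection and principal submatrices of the inverse Gram matrix appears in Cai et al. (2023).

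**Lemma 4.** *Let $C$ be a symmetric $p\times p$ matrix, let $b<\lambda_{\min}(C)$, and let $\Phi=\operatorname{tr}(C-bI)^{-1}$. For each integer $0\le j<p$, some principal submatrix of order $p-j$ has smallest eigenvalue at least $b+(j+1)/\Phi$.*

**Proof.** Let $\chi$ and $\chi_J$ be the characteristic polynomials of $C$ and $C_{JJ}$. Then $\chi_J^{(1)}=\sum_{i\in J}\chi_{J\setminus i}$. Each summand interlaces $\chi_J$, and differentiation preserves interlacing. For $1\le m<|J|$, the polynomials $\chi_{J\setminus i}^{(m-1)}$ thus have a common interlacer and sum to $\chi_J^{(m)}$.

Let $x^*$ be the largest of their smallest roots. None of them has its second root below $x^*$. At $x^*$, each is therefore zero or has the sign opposite to its sign at $-\infty$. Hence $\chi_J^{(m)}$ has a root no larger than $x^*$. Apply this for $m=j,\dots,1$, each time deleting an index that attains $x^*$. The result is a submatrix of order $p-j$ whose smallest eigenvalue is at least the smallest root of $\chi^{(j)}$.

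To bound that root, suppose that $\psi$ has degree at least two and real roots $\lambda_i>x$, with $\sum_i(\lambda_i-x)^{-1}\le\Phi$. The roots of $\psi$, and hence those of $\psi^{(1)}$, exceed $x+1/\Phi$. Put $a_i=(\lambda_i-x-1/\Phi)^{-1}$, so that $(\lambda_i-x)^{-1}=a_i/(1+a_i/\Phi)$. By the Cauchy–Schwarz inequality,
$$\Big(\sum a_i\Big)^2\le\Phi\sum a_i+\sum a_i^2.$$
The corresponding sum over the roots of $\psi^{(1)}$, taken at $x+1/\Phi$, is
$$-\frac{\psi^{(2)}}{\psi^{(1)}}=\frac{(\sum a_i)^2-\sum a_i^2}{\sum a_i}\le\Phi.$$
After $j$ such steps, the roots of $\chi^{(j)}$ exceed $b+j/\Phi$, and their reciprocal distances from this point sum to at most $\Phi$. Each root is therefore at least $b+(j+1)/\Phi$. □

**Theorem 3.** *Suppose that $\kappa(N)\le\kappa$ and $d\in[0,1]^s$.*

(i) *There is a set $S$ such that $R(\Pi_S)\le(1+\sqrt\kappa)^2R(A(d))$ for all $\eta$ and $\sigma$. No smaller constant holds for all such designs and projections.*

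(ii) *If every $q_k=1$, the constant may be replaced by $(1+\kappa^{1/4})^2$. It cannot be replaced by a number below $1+\sqrt\kappa$, nor by a number below 4.*

**Proof.** It suffices to find $S$ such that
$$\|K(I-\Pi_S)\|\le g,\qquad\operatorname{tr}\Pi_S\le(1+g)^2v, \tag{4.1}$$
with $g=\sqrt\kappa$ in (i) and $g=\kappa^{1/4}$ in (ii). Indeed, (4.1) gives
$$|(I-\Pi_S)\eta|=|(I-\Pi_S)(I+K)z|\le(1+g)|z|,$$
and (2.1) applies. Let $r$ be orthogonal to the range of $\Pi_S$, and put $u=X'r$. Then $P_ku=0$ for $k\in S$, and $|Kr|^2\le\kappa|Tu|^2$.

(i) Take $S=\{k:t_k>\kappa^{-1/2}\}$. Then $|Tu|^2\le|u|^2/\kappa\le|r|^2$. By Lemma 1(b), $\operatorname{tr}\Pi_S\le v/f^2(\kappa^{-1/2})=(1+\sqrt\kappa)^2v$. This proves (4.1).

For optimality, use the design of Example 2 with $t=\kappa^{-1/2}$. For the empty submodel, with $\beta$ on the first axis, the risk ratio tends to $(1+\sqrt\kappa)^2$ as $\sigma\to0$. For the full model, with $\eta=0$, it tends to the same limit as $q\to\infty$.

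(ii) Apply Lemma 4 to $C=(TNT)^{-1}$ with $b=-g$. By Lemma 1(c),
$$\Phi=g^{-1}\operatorname{tr}f(gTNT)\le(1+1/g)v.$$
Let $j=\lfloor(g+g^2)\Phi\rfloor$, so that $j\le(1+g)^2v$. If $j\ge p$, the full model satisfies (4.1). Otherwise there is a set $S$ of size $j$ whose complement $J$ satisfies $\lambda_{\min}(C_{JJ})\ge g^2$. Since $Tu$ is supported on $J$,
$$|r|^2=u'N^{-1}u=(Tu)'C(Tu)\ge g^2|Tu|^2.$$
Hence $|Kr|^2\le\kappa g^{-2}|r|^2=g^2|r|^2$, which proves (4.1).

The lower bound $1+\sqrt\kappa$ follows from Theorem 1. The lower bound 4 is the optimality example of (i) with $p=N=t=1$. □

**Remarks.** Orthogonal columns can be rescaled so that $\kappa=1$. Part (ii) then gives the factor 4 of Dhillon et al. (2013). For any set of values of $(\eta,\sigma)$, Theorem 3 also bounds the minimax risk among fixed submodels by the stated multiple of the minimax risk among hypercube estimators. The best constant in (ii) for $1<\kappa<\infty$ is not determined here.

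## 5. Projections of intermediate rank

Let $c_1=1$, and let $c_q=[q/(2\sqrt{q-1})]^{1/2}$ for $q\ge2$. This sequence is nondecreasing, and $q^{1/4}/\sqrt2\le c_q\le q^{1/4}$.

**Theorem 4.** *For every $\kappa\ge1$ and every integer $q\ge1$,*
$$\frac16\le\frac{\Gamma(\kappa,q)}{\min\{\kappa,\;q+q^{1/4}\sqrt\kappa\}}\le9. \tag{5.1}$$
*If $\kappa\to\infty$ and $q=o(\kappa^{2/3})$, then $\Gamma(\kappa,q)/(c_q\sqrt\kappa)\to1$.*

**Proof.** The main step is to show that, for every $\epsilon>0$,
$$\Gamma(\kappa,q)\le(1+2\epsilon)^2c_q\sqrt\kappa+(q+1)(1+1/\epsilon)^2. \tag{5.2}$$
The idea is to keep one direction from each projection, apply Lemma 2 to these directions, and pay for the whole projection whenever its direction is drawn.

Fix $\eta$ and an interior $d$. Let $S_0=\{k:t_k>\epsilon\}$, and let $J$ be its complement. By Lemma 1(b),
$$\operatorname{tr}\Pi_{S_0}\le(1+1/\epsilon)^2v. \tag{5.3}$$
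Put $u=X'z$. For $k\in J$, write $P_ku=\xi_kw_k$, with $w_k$ a unit vector in the range of $P_k$. Then $|\xi|^2\le\kappa|z|^2$. Let $U$ have columns $w_k$, and set
$$D=\operatorname{diag}(t_k:k\in J),\qquad\alpha=\sqrt\kappa/c_q,\qquad Z=\sqrt\alpha\,XUD.$$
Draw $S_1\subset J$ as in Lemma 2, and let $S=S_0\cup S_1$.

*Bias.* The vector $\eta=z+XTu$ differs from $\eta_1=z+Z\xi/\sqrt\alpha$ by an element of the range of $\Pi_{S_0}$. The matrix $(I,Z)'(I+ZZ')^{-1}(I,Z)$ is a projection. Lemma 2 therefore gives
$$\mathrm E|(I-\Pi_S)\eta|^2\le\eta_1'(I+ZZ')^{-1}\eta_1\le|z|^2+|\xi|^2/\alpha\le(1+c_q\sqrt\kappa)|z|^2. \tag{5.4}$$

*Dimension.* The matrix $L=T^{1/2}NT^{1/2}\succeq T$ has the same eigenvalues as $K$. Split the spectral decomposition of $L-T$ as $\Delta_1+\Delta_2$, where $\Delta_2$ carries the eigenvalues greater than $\epsilon$. Since $\Delta_2\preceq L$,
$$\operatorname{rank}\Delta_2\le v/f^2(\epsilon)=(1+1/\epsilon)^2v.$$

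Let $F$ be the compression of $T+\Delta_1$ to the range of $\sum_{k\in J}P_k$. Its eigenvalues lie in $[0,2\epsilon]$. In decreasing order they are dominated by those of $L$. Hence $\operatorname{tr}F^2\le(1+2\epsilon)^2v$.

Put $a_k=w_k'(T+\Delta_1)w_k$. In an orthonormal basis of the range of $P_k$ that starts with $w_k$, every diagonal entry of $F$ is at least $t_k$, and the first is $a_k$. Also
$$q_kt_ka_k\le c_q^2[a_k^2+(q_k-1)t_k^2].$$
For $q_k\ge2$ this is the inequality between arithmetic and geometric means. For $q_k=1$ it holds because $t_k\le a_k$. Consequently,
$$\sum_{k\in J}q_kt_ka_k\le c_q^2\operatorname{tr}F^2\le c_q^2(1+2\epsilon)^2v. \tag{5.5}$$

Now $G=Z'Z=\alpha D^{1/2}U'LUD^{1/2}$. Define $G_1$ in the same way, with $T+\Delta_1$ in place of $L$. Its diagonal entries are $\alpha t_ka_k$, and $f(G_1)\preceq G_1$. The difference
$$f(G)-f(G_1)=(I+G_1)^{-1}-(I+G)^{-1}$$
lies between $0$ and $I$ and has rank at most $\operatorname{rank}\Delta_2$. By Lemma 2 and (5.5),
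$$\mathrm E\sum_{k\in S_1}q_k=\sum_{k\in J}q_k[f(G)]_{kk}\le\left[q(1+1/\epsilon)^2+(1+2\epsilon)^2c_q\sqrt\kappa\right]v.$$
Together with (5.3) and (5.4), this proves (5.2). Taking $\epsilon=1$, and using $\Gamma(\kappa,q)\le2\kappa$ from Theorem 2, gives the upper bound in (5.1).

*Lower bounds.* By (3.2), $\Gamma(\kappa,q)\ge\min\{q,\kappa\}/3$. This settles the case $q\ge\kappa$.

For $q<\kappa$, take $\lambda=\max\{1,\sqrt{q-1}\}$ in (3.1), so that $\lambda^2+q-1=q\lambda/c_q^2$. The denominator of (3.1) is at most $q(\kappa t)^{-2}+q\lambda t^2/c_q^2$, whose minimum over $t$ is $2q\sqrt\lambda/(c_q\kappa)$. Thus
$$\Gamma(\kappa,q)\ge\frac{c_q\sqrt\kappa}{1+\sqrt{\lambda/\kappa}}\ge\frac{q^{1/4}\sqrt\kappa}3. \tag{5.6}$$
Averaging this with the bound $q/3$ completes (5.1).

If $\kappa\to\infty$ and $q=o(\kappa^{2/3})$, then $q=o(c_q\sqrt\kappa)$ and $\lambda=o(\kappa)$. The limit follows from (5.6) and from (5.2) with $\epsilon$ arbitrarily small. □

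**Remark.** There are three regimes. The largest gain is of order $q^{1/4}\sqrt\kappa$ for $q\le\kappa^{2/3}$, of order $q$ for $\kappa^{2/3}\le q\le\kappa$, and of order $\kappa$ for $q\ge\kappa$.

## 6. Arbitrary averages of submodel fits obey no such bound

Suppose that every $q_k=1$. Let $R_{\rm AVE}$ be the least risk of an average $\bar A=\sum_Sw_S\Pi_S$, where the $w_S$ are nonnegative and sum to one. Lemma 2 with $Z=XT^{1/2}$ shows that $R_{\rm AVE}\le R_{\rm H}$. One might expect Theorem 1 to be a consequence of this averaging structure alone. It is not.

**Theorem 5.** *Suppose that every $q_k=1$. Let $\Gamma_{\rm AVE}(\kappa,p)$ be the supremum of $R_{\rm SUB}/R_{\rm AVE}$ over $\eta\ne0$, $\sigma$, and designs with $p$ columns and $\kappa(N)\le\kappa$. Then $\Gamma_{\rm AVE}(1,p)=2$. For each $\kappa>1$ there are positive constants $b_\kappa$ and $B_\kappa$ such that, for all $p\ge2$,*
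$$b_\kappa\frac p{\log p}\le\Gamma_{\rm AVE}(\kappa,p)\le B_\kappa\frac p{\log p}.$$

**Proof.** If $N=I$, every average is a diagonal matrix with entries in $[0,1]$, and so is a hypercube estimator. Theorem 1 gives the bound 2, which is attained when every $|\beta_i|=\sigma$.

In general, put $M=N^{-1}$. For $J=S^c$, let $Q_J$ be $(M_{JJ})^{-1}$ padded with zeros. The Schur complement formula gives $X'(I-\Pi_S)X=Q_J$. Thus $\bar A$ has squared bias
$$u'Mu,\qquad\text{where } u=Q\beta,\quad Q=\sum_Sw_SQ_{S^c}. \tag{6.1}$$

*Upper bound.* Assume (2.2) and, by continuity, that $w_\emptyset>0$. Let $g_i$ be the total weight of the submodels that omit $i$, and put $G=\operatorname{diag}(g_i)$. Let $S_1=\{i:g_i<1/2\}$ have size $m$. Use subscripts 1 and 2 for $S_1$ and its complement.

Because $\operatorname{tr}(\Pi_{S_1}\Pi_S)\ge|S_1\cap S|$, it follows that $\operatorname{tr}(\Pi_{S_1}\bar A)\ge m/2$. The Cauchy–Schwarz inequality then gives
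$$\operatorname{tr}\bar A^2\ge m/4. \tag{6.2}$$

Each $(M_{JJ})^{-1}$ lies between $I$ and $\kappa I$. Hence $Q\succeq G$. Each row of $G^{-1}Q$ is an average of rows of the $Q_J$, and so has length at most $\kappa$. Put $F=Q_{11}^{-1}Q_{12}$. The rows of $G^{-1}Q$ indexed by $S_1$ form the matrix $G_{11}^{-1}Q_{11}(I,F)$, and $\det(G_{11}^{-1}Q_{11})\ge1$. Hadamard's inequality yields
$$1+\|F\|^2\le\det(I+FF')\le\kappa^{2m}.$$
Moreover,
$$u_2-F'u_1=(Q_{22}-Q_{21}Q_{11}^{-1}Q_{12})\beta_2,$$
and the Schur complement on the right is at least $G_{22}\succeq I/2$. Thus $|\beta_2|\le2\kappa^m|u|$. The squared bias of $\Pi_{S_1}$ is at most $\kappa|\beta_2|^2\le4\kappa^{2m+2}u'Mu$.

Using (6.2) for both $S_1$ and the full model gives
$$R_{\rm SUB}/R(\bar A)\le4\min\{\kappa^{2m+2},\,p/m\}.$$
The first term in the minimum is at most $\kappa^2\sqrt p$ when $m\le\log p/(4\log\kappa)$. Otherwise the second is at most $4p\log\kappa/\log p$.

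*Lower bound.* The construction uses submodels of very small weight to cancel bias, passing it along a chain of levels and reducing it by at least half at each one. It suffices to treat large $p$, because the ratio is never below one.

Choose $\delta\in(0,1/2)$ with $(1+2\delta)/(1-2\delta)\le\kappa$. Choose $m=4^a$ with $\delta\sqrt m\ge4$. Let $H$ be the $a$-fold Kronecker power of $\mathbf 1\mathbf 1'-2I_4$. This is a Hadamard matrix with $m_+=(m+\sqrt m)/2$ positive entries in each row and each column.

Let $\ell=\lceil\log_4p\rceil$, and let $L$ be the largest multiple of $m$ with $L+m\ell\le p$. Arrange the indices in levels $0,\dots,\ell$. Level 0 has $L$ indices and every other level has $m$. Any leftover columns are taken orthonormal and orthogonal to the rest. They receive coefficient zero and are omitted from every submodel in the average.

Define $U$ by its blocks. Block $(1,0)$ is $L^{-1/2}(H,\dots,H)$. Block $(i,i-1)$ is $m^{-1/2}H$ for $i\ge2$. All other blocks vanish. Then $\|U\|=1$. Set
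$$M=I+\delta(U+U'),$$
so that $\kappa(N)\le\kappa$ and $M\preceq2I$. Let $v_i$ be the unit vector that is constant and positive on level $i$ and zero elsewhere.

For an index $j$ in level $i\ge1$, let $J_j=\{j\}\cup\{l:U_{jl}>0\}$. Let $b_j$ be the positive part of row $j$ of $U$, written as a column. Direct multiplication shows that
$$Q_{J_j}e_j=\frac{e_j-\delta b_j}{1-\delta^2m_+/m},$$
where $e_j$ is the $j$th coordinate vector. Let $\bar Q_i$ be the average of the $Q_{J_j}$ over level $i$. The $b_j$ in that level sum to $m_+v_{i-1}$. Hence
$$\bar Q_iv_i=c\,(v_i-\gamma v_{i-1}),\qquad c=\frac1{m-\delta^2m_+},\qquad\gamma=\frac{\delta m_+}{\sqrt m}\ge2.$$
Also $\bar Q_iv_{i'}=0$ unless $i'\in\{i-1,i\}$.

For small $\epsilon>0$, give weight $\epsilon^i/m$ to the submodel that omits $J_j$, for each $j$ in each level $i\ge1$. Give the remaining weight to the submodel that omits level 0. The matrix $Q_J$ of that submodel acts as the coordinate projection onto level 0. Take $\sigma=1$ and
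$$\beta=\sqrt L\Big[v_0+c^{-1}\sum_{i=1}^\ell(\gamma\epsilon)^{-i}v_i\Big].$$
As $\epsilon\to0$, the sum in (6.1) telescopes:
$$Q\beta\to\sqrt L\Big[v_0+\sum_{i=1}^\ell\gamma^{-i}(v_i-\gamma v_{i-1})\Big]=\sqrt L\,\gamma^{-\ell}v_\ell.$$
The limiting squared bias is at most $2L4^{-\ell}\le2$. The limiting variance is $m\ell$.

Every coefficient in level 0 equals one, and $N\succeq I/2$. Each index in that level therefore costs a submodel either 1 in variance or at least $1/2$ in squared bias. Thus $R_{\rm SUB}\ge L/2$, and
$$\Gamma_{\rm AVE}(\kappa,p)\ge\frac L{2(2+m\ell)}.$$
Since $m$ depends only on $\kappa$ and $L/p\to1$, the lower bound follows. □

**Remarks.** By Theorem 1, the supremum of $R_{\rm H}/R_{\rm AVE}$ is also of order $p/\log p$ for each fixed $\kappa>1$. The lower bound in Theorem 5 uses coefficients of very different magnitudes and weights that depend on them. It is a statement about oracle risks with unrestricted $\beta$, and does not assert that estimated weights can realize the gain.

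## References

Batson, J., Spielman, D.A., Srivastava, N., 2012. Twice-Ramanujan sparsifiers. SIAM Journal on Computing 41, 1704–1721.

Beran, R., 2014. Hypercube estimators: Penalized least squares, submodel selection, and numerical stability. Computational Statistics and Data Analysis 71, 654–666.

Boutsidis, C., Drineas, P., Magdon-Ismail, M., 2014. Near-optimal column-based matrix reconstruction. SIAM Journal on Computing 43, 687–717.

Cai, J.-F., Xu, Z., Xu, Z., 2023. Interlacing polynomial method for the column subset selection problem. arXiv:2303.07984.

Cui, B., Yang, Y., 2026. Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Cui, G., Yang, Y., 2026. Model selection and averaging: signal strength, ordering, and oracle risks. arXiv:2611.29189.

Dereziński, M., Khanna, R., Mahoney, M.W., 2020. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. Advances in Neural Information Processing Systems 33.

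Dhillon, P.S., Foster, D.P., Kakade, S.M., Ungar, L.H., 2013. A risk comparison of ordinary least squares vs ridge regression. Journal of Machine Learning Research 14, 1505–1511.

Donoho, D.L., Liu, R.C., MacGibbon, B., 1990. Minimax risk over hyperrectangles, and implications. Annals of Statistics 18, 1416–1437.

Kim, J., Fu, H., Bartlett, P., Lee, J.D., Wu, J., 2026. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Leamer, E.E., Chamberlain, G., 1976. A Bayesian interpretation of pretesting. Journal of the Royal Statistical Society: Series B 38, 85–94.

Marcus, A.W., Spielman, D.A., Srivastava, N., 2022. Interlacing families III: sharper restricted invertibility estimates. Israel Journal of Mathematics 247, 519–546.

McCurdy, S.R., 2018. Ridge regression and provable deterministic ridge leverage score sampling. arXiv:1803.06010.

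Paul, S., Drineas, P., 2015. Feature selection for ridge regression with provable guarantees. arXiv:1506.05173.

Peng, J., Yang, Y., 2022. On improvability of model selection by model averaging. Journal of Econometrics 229, 246–262.

Pisier, G., 1981. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, exposé 5.

Ravichandran, M., 2020. Principal submatrices, restricted invertibility, and a quantitative Gauss–Lucas theorem. International Mathematics Research Notices 2020, 4809–4832.
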